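# Rounding Fractional Schedules Independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often independent randomized rounding is as good as the rounding of Lenstra, Shmoys and Tardos for Scheduling Unrelated Parallel Machines. Take any fractional schedule on $m$ machines in which every load, and every processing time that is used, is at most $T$. We prove that assigning the jobs independently gives makespan less than $2T$ with probability at least $2.93^{-m}$, whatever the number of jobs and their sizes. The base cannot be smaller than $e$, because for $m$ unit jobs this probability is a permanent. We also determine the power of parallel repetition: the best of $R\ge2$ independent roundings has worst-case ratio $k\pm O(1)$, where $k$ is the least positive integer with $k!\ge m/\ln R$. The proof constructs a distribution on good schedules that has the prescribed marginals and is within relative entropy $O(m)$ of the independent one. It extends to the Generalized Assignment Problem and to jobs that use several resources.

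## 1 Introduction

A fractional schedule on unrelated machines can be rounded with little loss. If no load and no processing time in use exceeds $T$, then there is a schedule of makespan less than $2T$. This is the theorem of Lenstra, Shmoys and Tardos [11], in the form given by Shmoys and Tardos [16]. Its proofs coordinate the jobs through a vertex of a polytope, a matching, or a sequence of dependent steps [9, 10, 2]. In parallel it is much simpler to let every job draw its own machine, with the fractional values as probabilities [13]. Chernoff bounds then guarantee only a ratio $O(\log m/\log\log m)$ on $m$ machines.

Serna and Xhafa [15] use this independent rounding in a parallel algorithm for a fixed number of machines. They state the ratio $2+\varepsilon$, and remark that $m=O(\log n)$ can be allowed, where $n$ is the number of jobs. Their estimate of the rounding rests on a theorem of [13] which needs the fractional makespan to exceed the size of a job by a logarithmic factor. This leaves a natural question. When jobs may be as large as $T$, *what is the probability that independent rounding gives makespan less than $2T$?*

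A special case is classical. For $m$ unit jobs and $T=1$, a fractional schedule is a doubly stochastic matrix and the probability is its permanent. Its least value is $m!/m^m=e^{-m+o(m)}$, as conjectured by van der Waerden and proved by Egorychev and Falikman [5, 6]. Gurvits [7] extended this to unit jobs with arbitrary integer loads. For jobs of different sizes, one can apply the permanent bound to the matching instance of [16]. This gives $e^{-(n+m)}$, which is of no use when there are many jobs. Lower bounds of a related kind, for sums of vectors with random signs, appear in [3, 1]. We have not found an earlier bound for our question that is independent of $n$.

In this paper we prove that the probability is at least $2.93^{-m}$ (Theorem 7). Thus independence costs a constant factor per machine, and nothing per job. The best base lies between $e$ and $2.93$; we do not determine it. We also bound the probability that every machine exceeds its fractional load by less than its largest job. That bound is tight up to a constant factor per machine.

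It follows that $O(2.93^m)$ simultaneous trials attain the factor 2 with high constant probability. For $m=O(\log n)$ these are polynomially many. The ratio 2 is of course not new; what is new is that a rounding which never reads the processing times attains it. For any number $R\ge2$ of trials we find the worst-case ratio up to an additive constant (Theorem 10). It is bounded exactly when $m=O(\log R)$, so the range suggested in [15] is the true range of the method.

The proof runs as follows. It suffices to find a distribution on good schedules that has the fractional values as marginals and almost the largest entropy they permit. We subtract a correction from the target entropy and look at a point where the desired inequality is worst. There the second derivatives bound the number of directions of movement by a trace involving the covariance matrix, and this contradicts a count of those directions. This trace argument is taken from OpenAI's work on the perfect matching polytope [12]. The count is the usual one of iterative rounding [8, 10].

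Two further ideas are needed. First, we have no description of the convex hull of the good schedules, so we run the argument on slices of it. This requires the corrected entropy to be concave in every coordinate. Second, the correction in [12] would cost a constant per job. We replace it by a size-weighted entropy, smoothed by a heat flow for a time that each machine chooses optimally. The optimality of that time supplies exactly the curvature that the machine's constraint requires.

### Preliminaries

We write $\mathrm{Ent}(\nu)$ for the entropy of a distribution $\nu$, with natural logarithms. We use three standard facts.

- A finite concave function on a polytope is lower semicontinuous [14, Theorem 10.2].
- If $Y$ is a sum of independent $[0,1]$-valued variables with $\mathbb E Y\le\lambda$, then for all $z\ge1$,
$$\Pr[Y\ge s]\le z^{-s}e^{\lambda(z-1)}.\tag{1}$$
- When balls are thrown independently into bins, the probability that every bin has fewer than $k$ balls is at most the product of these probabilities for the single bins [4].

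Let $\xi_2,\xi_3,\dots$ be independent exponential variables, where $\xi_k$ has rate $k(k-1)$. Put $\tau_k=\sum_{l\ge k}\xi_l$, which has finite mean, and
$$N_t=1+|\{k\ge2:\tau_k>t\}|.$$
This is the number of lineages in Kingman's coalescent, run at double speed. We need only its mean.

**Theorem 1.** [17] *For $t>0$, $\ \mathbb E N_t=\sum_{k\ge1}(2k-1)e^{-k(k-1)t}$.*

## 2 Scheduling Unrelated Parallel Machines

There are $n$ jobs and $m$ machines, and job $j$ takes time $p_{ij}>0$ on machine $i$. A *fractional schedule* is a matrix $x\ge0$ with $\sum_i x_{ij}=1$ for all $j$. Put
$$L_i=\sum_j p_{ij}x_{ij},\qquad P_i=\max\{p_{ij}:x_{ij}>0\}.$$
Machines that $x$ does not use may be discarded. We call $x$ *$T$-feasible* if $L_i\le T$ and $P_i\le T$ for all $i$. Every schedule of makespan at most $T$ is $T$-feasible. *Independent rounding* sends job $j$ to machine $i$ with probability $x_{ij}$, independently for all $j$.

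It costs nothing to work with a more general system. Job $j$ has a finite set $E_j$ of *options*. These sets are disjoint and their union is $E$. The fractional schedules form the polytope
$$X=\Big\{y\in\mathbb R_{\ge0}^E:\ \sum_{f\in E_j}y_f=1\quad(j=1,\dots,n)\Big\},$$
and its integral points are the *schedules*. We are given a matrix $A$ with $m$ rows such that
$$a_{if}\ge0,\qquad \sum_{i=1}^m a_{if}\le1\quad(f\in E).\tag{2}$$
Fix $x\in X$ and let $b=Ax$. A schedule $\sigma$ is *good* if $(A\sigma)_i<b_i+1$ for all $i$. Let $G$ be the set of good schedules. Independent rounding produces $\sigma$ with probability $x^\sigma=\prod_{f:\sigma_f=1}x_f$.

In the scheduling problem the options are the pairs $(i,j)$ with $x_{ij}>0$. The column of $(i,j)$ has a single nonzero entry, in row $i$. We will take it to be either $p_{ij}/P_i$ or $p_{ij}/T$.

Call row $i$ *critical* at $y\in X$ if $\sum_{f:y_f>0}a_{if}\ge b_i+1$, and let $I(y)$ be the set of critical rows. Define
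$$\Omega=\{y\in X:\ (Ay)_i\le b_i\ \text{ for all } i\in I(y)\}.$$
Let $F(y)=\{f:0<y_f<1\}$. The vectors supported on $F(y)$ that sum to zero on every $E_j$ form a space $W_0(y)$. A job with $k\ge2$ fractional options contributes $k-1$ to its dimension, so this dimension is
$$d(y)=\sum_{f\in F(y)}(1-y_f).$$
Finally, let $W(y)=\{w\in W_0(y):(Aw)_i=0\text{ for all }i\in I(y)\}$.

**Proposition 2.** *The set $\Omega$ is compact, it contains $x$, and its set of integral points is $G$. Moreover, for $y\in\Omega$:*

- *a) Every $i\in I(y)$ satisfies $\sum_{f\in F(y)}a_{if}(1-y_f)\ge1$.*
- *b) If $w\in W(y)$, then $y+sw\in\Omega$ for all small $|s|$.*
- *c) If $y$ is not integral, then $\dim W(y)\ge\max\{1,\ d(y)-|I(y)|\}$.*
- *d) $y\in\operatorname{conv}G$.*

*Proof.* The points at which a given row is not critical form a union of faces of $X$. Hence $\Omega$ is closed. Clearly $x\in\Omega$. An integral point belongs to $\Omega$ exactly when no row is critical at it, that is, when it is good.

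The sum in a) equals $\sum_{f:y_f>0}a_{if}-(Ay)_i$, which is at least $1$. Part b) holds because a small move changes neither the support nor the loads of the critical rows.

For c), the bound $d(y)-|I(y)|$ is clear. Adding a) over the critical rows and using (2) gives $|I(y)|\le d(y)$. If equality holds, then $\sum_{i\in I(y)}a_{if}=1$ for every $f\in F(y)$. The sum of the equations $(Aw)_i=0$ then holds identically on $W_0(y)$, so their rank there is at most $d(y)-1$. In both cases $\dim W(y)\ge1$.

The extreme points of $\operatorname{conv}\Omega$ lie in $\Omega$. By b) and c) they are integral, which proves d). $\square$

## 3 Finding a Distribution of Large Entropy on the Good Schedules

For $y\in\operatorname{conv}G$, let $h(y)$ be the largest entropy of a distribution on $G$ with mean $y$. The function $h$ is concave, and therefore lower semicontinuous. We want to compare it with
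$$H(y)=-\sum_f y_f\ln y_f,$$
the entropy of the independent rounding of $y$. We begin with the standard second-order behaviour of $h$. Here $\Gamma^+$ denotes the pseudoinverse of $\Gamma$.

**Proposition 3.** *Let $\nu$ attain $h(y)$, and let $\Gamma$ be its covariance matrix. Suppose that $y+sw\in\operatorname{conv}G$ for all small $|s|$. Then $w$ lies in the range of $\Gamma$, and*
$$h(y+sw)+h(y-sw)-2h(y)\le-s^2\,w^T\Gamma^+w+O(|s|^3).$$

*Proof.* Let $G'$ consist of the good schedules that have positive probability in some distribution on $G$ with mean $y$. Since $-u\ln u$ has infinite slope at $0$, the support of $\nu$ is all of $G'$. By Lagrange multipliers, $\ln\nu(\sigma)=\theta_0+\theta^T\sigma$ on $G'$ for some $\theta_0$ and $\theta$.

A distribution $\nu'$ on $G$ with mean $y+sw$ is supported on $G'$, because we can average it with one of mean $y-sw$. So $w$ is in the span of the differences of points of $G'$, which is the range of $\Gamma$.

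For a vector $\zeta$, compare $\nu'$ with the distribution proportional to $\nu(\sigma)e^{\zeta^T(\sigma-y)}$. Nonnegativity of relative entropy gives
$$\mathrm{Ent}(\nu')\le h(y)-s\,\theta^Tw-s\,\zeta^Tw+\ln\mathbb E_\nu e^{\zeta^T(\sigma-y)}.$$
The last term is $\frac12\zeta^T\Gamma\zeta+O(\|\zeta\|^3)$. Taking $\zeta=s\Gamma^+w$, we obtain
$$h(y+sw)\le h(y)-s\,\theta^Tw-\tfrac12s^2\,w^T\Gamma^+w+O(|s|^3).$$
Now add the same inequality for $-s$. $\square$

### Smoothing the Entropy

Let $\pi_k(t)=\Pr[\tau_k>t]$. For $t\ge0$ and $u\in[0,1]$, define
$$\varphi_t(u)=\sum_{k\ge2}\pi_k(t)\,\frac{(1-u)-(1-u)^k}{k(k-1)}.$$
At $t=0$ this is $-u\ln u$. As $t$ grows, it evolves by the heat equation of the Wright–Fisher diffusion; this is part c) below. For $0<u<1$ put $\gamma_t(u)=-u(1-u)\varphi_t''(u)$, and for $t>0$ put
$$g(t)=\sum_{k\ge2}\frac{2k-1}{k(k-1)}\,e^{-k(k-1)t}.$$

**Proposition 4.**

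- *a) $\varphi_t(u)$ is nonnegative and jointly continuous. It vanishes at $u=0$ and $u=1$, and is smooth in $u$ on $(0,1)$.*
- *b) For $0<u<1$ we have $0\le\gamma_t(u)\le1-u$ and $\gamma_0(u)=1-u$.*
- *c) For $t>0$ and $0<u<1$ we have $\partial_t\varphi_t(u)=-\gamma_t(u)$.*
- *d) For $t>0$ we have $\varphi_t(u)\le u\,g(t)$ and $g(t)\le2\ln(1+\frac1{2t})$.*

*Proof.* Each $\pi_k$ is continuous and $\pi_k(0)=1$. The series converges uniformly and is a power series in $1-u$. This gives a). Differentiating term by term,
$$\gamma_t(u)=\sum_{k\ge2}\pi_k(t)\,u(1-u)^{k-1},\tag{3}$$
which gives b).

Fix $u\in(0,1)$ and let $v_k=(1-u)-(1-u)^k$. Then $v_1=0$ and $v_k-v_{k-1}=u(1-u)^{k-1}$. Since $\pi_k(t)=\Pr[N_t\ge k]$, equation (3) says that $\gamma_t(u)=\mathbb E\,v_{N_t}$ for $t>0$. The process $N_s$ equals $k\ge2$ on the interval $[\tau_{k+1},\tau_k)$, whose length is $\xi_k$. By the memoryless property, the expected time it spends at $k$ after time $t$ is $\pi_k(t)/(k(k-1))$. Therefore
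$$\varphi_t(u)=\int_t^\infty\gamma_s(u)\,ds.$$
The integrand is continuous by (3), so c) follows.

Next, $v_k\le(k-1)u$, so $\gamma_s(u)\le u\,\mathbb E[N_s-1]$. Integrating the formula of Theorem 1 gives $\varphi_t(u)\le u\,g(t)$. Finally,
$$g(t)\le\sum_{l\ge1}\frac2l\,e^{-2lt}=2\ln\Big(1+\frac1{e^{2t}-1}\Big)\le2\ln\Big(1+\frac1{2t}\Big).\qquad\square$$

We can now prove the main inequality.

**Theorem 5.** *Let $A$ satisfy (2), let $x\in X$ and let $b=Ax$. For all $t_1,\dots,t_m>0$,*
$$H(x)-h(x)\le\sum_{i=1}^m\big(t_i+b_i\,g(t_i)\big).$$

*Proof.* For $y\in\Omega$ and $t\in[0,\infty)^m$, let
$$\Psi(y,t)=\sum_{i=1}^m\Big(t_i+\sum_f a_{if}\,\varphi_{t_i}(y_f)\Big).$$
Fix $0<\delta<1$ and consider
$$\Delta(y,t)=h(y)-\delta\big(H(y)-\Psi(y,t)\big).$$
This is defined by Proposition 2 d). It is lower semicontinuous, and it tends to infinity with $\max_it_i$, uniformly in $y$. So it attains its minimum on $\Omega\times[0,\infty)^m$, say at $(y,t)$.

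We claim that $y$ is integral. Suppose that it is not, and write $F,I,W,d$ for $F(y),I(y),W(y),d(y)$. Let $r=\dim W$.

We first use minimality in $t$. Put
$$C_i=\sum_{f\in F}a_{if}\,\gamma_{t_i}(y_f)\ge0.$$
If $t_i>0$, the derivative of $\Psi$ with respect to $t_i$ vanishes. By Proposition 4 a) and c), this says that $C_i=1$. If $t_i=0$ and $i$ is critical, then $C_i\ge1$ by Propositions 4 b) and 2 a). Hence
$$\sum_{i=1}^mC_i\ge|I|.\tag{4}$$

Let $D$ be the diagonal matrix that is zero outside $F$ and has entries
$$D_f=\frac1{y_f}+\sum_i a_{if}\,\varphi''_{t_i}(y_f)\qquad(f\in F).$$
The second derivative of $H-\Psi(\cdot,t)$ at $y$ in a direction $w\in W$ is $-w^TDw$. By (2) and Proposition 4 b),
$$y_f(1-y_f)D_f=(1-y_f)-\sum_i a_{if}\,\gamma_{t_i}(y_f)\ge0,\tag{5}$$
so $D$ is positive semidefinite.

Let $\Gamma$ be the covariance matrix of a distribution attaining $h(y)$. Schedules are $0/1$ vectors, so the diagonal entries of $\Gamma$ are $y_f(1-y_f)$. From (5), (4) and Proposition 2 c),
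$$\operatorname{tr}(D\Gamma)=d-\sum_iC_i\le d-|I|\le r.\tag{6}$$

We now use minimality in $y$. For $w\in W$ and small $s$, both points $y\pm sw$ lie in $\Omega$. By Proposition 3, $W$ is contained in the range $V$ of $\Gamma$, and
$$0\le\Delta(y+sw,t)+\Delta(y-sw,t)-2\Delta(y,t)\le s^2\big(\delta\,w^TDw-w^T\Gamma^+w\big)+O(|s|^3).$$
Thus
$$w^T\Gamma^+w\le\delta\,w^TDw\qquad(w\in W).\tag{7}$$

The form $v^T\Gamma^+w$ is an inner product on $V$. Choose an orthonormal basis $w_1,\dots,w_q$ of $V$ for it, whose first $r$ vectors span $W$. Then $\Gamma=\sum_{l\le q}w_lw_l^T$, since both sides vanish on $V^\perp$ and map $\Gamma^+w_l$ to $w_l$. Using (7), then $D\succeq0$, and then (6), we get
$$r\le\delta\sum_{l\le r}w_l^TDw_l\le\delta\sum_{l\le q}w_l^TDw_l=\delta\operatorname{tr}(D\Gamma)\le\delta r.$$
This is impossible, because $r\ge1$ by Proposition 2 c). The claim is proved.

At an integral point $h=H=0$ and $\Psi\ge0$. So the minimum of $\Delta$ is nonnegative. Letting $\delta\to1$ gives $H(x)-h(x)\le\Psi(x,t)$ for every $t$. The theorem follows from Proposition 4 d). $\square$

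## 4 Rounding of the Fractional Schedule

Let $\nu$ attain $h(x)$. Since $\nu$ has mean $x$, its relative entropy with respect to independent rounding is
$$\sum_\sigma\nu(\sigma)\ln\frac{\nu(\sigma)}{x^\sigma}=H(x)-h(x).\tag{8}$$
By Jensen's inequality, the outcome $\sigma$ of independent rounding satisfies
$$\Pr[\sigma\in G]\ge\sum_{\sigma:\nu(\sigma)>0}\nu(\sigma)\frac{x^\sigma}{\nu(\sigma)}\ge e^{h(x)-H(x)}.\tag{9}$$

**Theorem 6.** *Let $A$ satisfy (2), let $x\in X$ and let $b=Ax$. Then*
$$\Pr[\sigma\in G]\ge e^{h(x)-H(x)}\ge\prod_{i=1}^m\frac1{2.93\sqrt{\max\{1,b_i\}}}.$$

*Proof.* Let $\bar b_i=\max\{1,b_i\}$, and choose $t_i$ with $e^{-2t_i}=0.29/\bar b_i$. Then $t_i<\frac12\ln\bar b_i+0.619$, and
$$b_i\,g(t_i)\le\sum_{k\ge2}\frac{2k-1}{k(k-1)}(0.29)^{k(k-1)/2}=\tfrac32(0.29)+\tfrac56(0.29)^3+\tfrac7{12}(0.29)^6+\dots<0.4557.$$
Since $0.619+0.4557<\ln2.93$, the result follows from Theorem 5 and (9). $\square$

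Taking the entries $p_{ij}/P_i$ and $p_{ij}/T$ in turn, and recalling (8), we obtain the answer to our question.

**Theorem 7.** *Let $x$ be a fractional schedule on $m$ unrelated machines.*

- *a) Independent rounding gives every machine $i$ a load less than $L_i+P_i$ with probability at least*
$$\prod_{i=1}^m\Big(2.93\sqrt{\max\{1,L_i/P_i\}}\Big)^{-1}.$$
- *b) If $x$ is $T$-feasible, independent rounding gives makespan less than $2T$ with probability at least $2.93^{-m}$.*
- *c) If $x$ is $T$-feasible, some distribution on schedules of makespan less than $2T$ has marginals $x$ and relative entropy at most $m\ln2.93$ with respect to independent rounding.*

Only the constant in these bounds can be improved.

**Proposition 8.** *Take $n=km$ unit jobs and $x_{ij}=1/m$, so that $L_i=k$ and $P_i=1$. The event in Theorem 7 a) has probability at most $e\sqrt n\,(2\pi k)^{-m/2}$. For $k=T=1$, the event in Theorem 7 b) has probability $m!/m^m\le e\sqrt m\,e^{-m}$.*

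*Proof.* Both events say that every machine receives exactly $k$ jobs. The probability is $n!/(m^n\,k!^{\,m})$, and Stirling's bounds apply. $\square$

### General Case: Any Number of Trials

If we accept a larger makespan, the loss per machine decreases factorially.

**Theorem 9.** *There is an absolute constant $K$ such that, for every $T$-feasible $x$ and every integer $k\ge1$, independent rounding satisfies*
$$\Pr[\text{makespan}<(k+K)T]\ge e^{-m/k!}.$$
*Conversely, for $m\ge k^2$ unit jobs and $x_{ij}=1/m$, we have $\Pr[\text{makespan}<k]\le e^{-m/(2e\,k!)}$.*

*Proof.* We start with the converse. A given machine receives exactly $k$ jobs with probability
$$\frac1{k!}\prod_{l<k}\Big(1-\frac lm\Big)\Big(1-\frac1m\Big)^{m-k}\ge\frac1{2e\,k!}.$$
The product inequality for balls and bins gives the bound.

For the first statement, scale so that $T=1$. For $k\ge4$, let $Q$ be the probability that the makespan is less than $k+9$. We show that
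$$-\ln Q=O(mk^8/k!).\tag{10}$$
This suffices. We apply (10) to $k+K_0$, where the constant $K_0$ is large enough that $(k+K_0)!/k!$ absorbs the factor $O((k+K_0)^8)$ for all $k\ge1$. Then we take $K=K_0+9$.

Let $\ell_0=\lceil4\log_2k\rceil$. Divide the options of each machine into *bins*. The *large bin* holds those with $p_{ij}>2^{-\ell_0}$. For $\ell\ge\ell_0$, the *small bin of level $\ell$* holds those with $2^{-\ell-1}<p_{ij}\le2^{-\ell}$. Empty bins are ignored. For a bin $v$, let $\lambda_v=\sum_{f\in v}x_f$. A large bin has $\lambda_v\le2^{\ell_0}\le2k^4$.

A large bin *overflows* if the jobs placed in it have total size more than $k$. A small bin of level $\ell$ overflows if it receives more than $3\lambda_v+2^{\ell/2}$ jobs. The bins of a machine that do not overflow carry a total load of at most
$$k+\sum_{\text{small }v}3\cdot2^{-\ell}\lambda_v+\sum_{\ell\ge\ell_0}2^{-\ell/2}\le k+7.\tag{11}$$
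Put
$$\beta_v=k^2/k!\quad\text{for a large bin},\qquad\beta_v=\exp(1-\lambda_v-2^{\ell/2})\quad\text{for a small bin}.$$
Then $\beta_v<1$, and bin $v$ overflows with probability at most $\beta_v$, even conditioned on the choice of any one job. Indeed, that job contributes at most $1$, and we apply (1) to the other jobs. For a small bin take $z=e$. For a large bin take $z=k$, which gives $(e/k)^{k-1}\le k^2/k!$.

Let $B(\sigma)$ be the set of bins that overflow in $\sigma$, and let $S(\sigma)$ be the set of jobs placed in them. The conditional bound gives $\mathbb E|S(\sigma)|\le\sum_v\lambda_v\beta_v$.

For a set $S$ of jobs, let $q(S)$ be the probability that rounding these jobs alone gives makespan less than $2$. Their fractional loads are at most $1$ and add up to at most $|S|$. Apply Theorem 5 and (9) to them, with every $t_i=1/k!$. Since $g(1/k!)\le2k^2$ by Proposition 4 d), we get
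$$\ln q(S)\ge-m/k!-2k^2|S|.\tag{12}$$

We estimate in two ways the quantity
$$Z=\mathbb E\Big[q(S(\sigma))\prod_{v\in B(\sigma)}\beta_ve^{-\lambda_v}\Big].$$
By Jensen's inequality and (12),
$$\ln Z\ge-\frac m{k!}-\sum_v\beta_v\Big(2k^2\lambda_v+\lambda_v+\ln\frac1{\beta_v}\Big).\tag{13}$$

On the other hand, expand $Z$ as a sum over pairs $(\sigma,\rho)$, where $\rho$ is an assignment of $S(\sigma)$ of makespan less than $2$. Let $\sigma'$ be obtained from $\sigma$ by reassigning these jobs according to $\rho$. By (11), its makespan is less than $k+9$. Let $U$ be the set of options that $\sigma$ chose for the jobs of $S(\sigma)$. Then $(\sigma',U)$ determines $(\sigma,\rho)$, and
$$x^\sigma x^\rho=x^{\sigma'}\prod_{f\in U}x_f.$$
Summing over all $\sigma'$ of makespan less than $k+9$, all sets $B$ of bins and all subsets $U$ of their union, we obtain
$$Z\le Q\sum_B\prod_{v\in B}\Big(\beta_ve^{-\lambda_v}\prod_{f\in v}(1+x_f)\Big)\le Q\prod_v(1+\beta_v).\tag{14}$$

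Together, (13) and (14) give
$$-\ln Q\le\frac m{k!}+\sum_v\beta_v\Big(1+\ln\frac1{\beta_v}+(1+2k^2)\lambda_v\Big).$$
A large bin contributes $O(k^8/k!)$ to the sum. A small bin of level $\ell$ contributes at most $5\cdot2^{\ell/2}\exp(1-2^{\ell/2})$, because $\lambda_ve^{-\lambda_v}\le1$ and $2^{\ell/2}\ge k^2$. So the small bins of one machine contribute $O(k^2e^{-k^2})=O(k^2/k!)$ in total. This proves (10). $\square$

**Theorem 10.** *Let $R\ge2$, and let $k$ be the least positive integer with $k!\ge m/\ln R$. For every $T$-feasible $x$, the best of $R$ independent roundings has makespan at most $(k+O(1))T$ with probability at least $1-e^{-\sqrt R}$. There is an instance of optimum makespan $1$, with a $1$-feasible $x$, on which it has makespan at least $k-4$ with probability at least $1-1/R$.*

*Proof.* Since $(k+1)!\ge2m/\ln R$, Theorem 9 shows that one trial has makespan less than $(k+1+K)T$ with probability at least $R^{-1/2}$. This gives the first statement.

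For the second we may assume $k\ge5$. Then
$$24\,(k-4)!\le(k-1)!<m/\ln R,$$
and in particular $m\ge(k-4)^2$. On the unit-job instance of Theorem 9, one trial has makespan less than $k-4$ with probability at most $R^{-2}$. A union bound finishes the proof. $\square$

All the trials can be run and evaluated at once. For $m=O(\log n)$, Theorem 7 b) therefore gives an RNC rounding of any $T$-feasible solution to makespan less than $2T$. For fixed $\varepsilon>0$ and $T$ at least the optimum, a $(1+\varepsilon)T$-feasible solution can be found in NC by Young's algorithm [18]. This yields the ratio $2+\varepsilon$ by independent rounding, with no lower bound on the fractional makespan. By Theorem 10, polynomially many trials guarantee no constant ratio once $m/\log n$ is unbounded. (Negligible jobs can be added to its instance to make $n$ as large as required.)

## 5 Extensions

### 5.1 The Generalized Assignment Problem

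Suppose that placing job $j$ on machine $i$ has a cost $c_{ij}\ge0$. For fixed $\varepsilon$, we can also keep the cost within a factor $1+\varepsilon$ with probability $2^{-O(m)}$.

**Theorem 11.** *Let $x$ be $T$-feasible, with cost $C=\sum_{i,j}c_{ij}x_{ij}$, and let $\varepsilon>0$. Independent rounding gives makespan less than $2T$ and cost at most $(1+\varepsilon)C$ with probability at least $(2\cdot2.93^m)^{-(1+1/\varepsilon)}$.*

*Proof.* Let $\mathcal E$ be this event, and let $\nu$ be the distribution of Theorem 7 c). Its expected cost is $C$, so $\nu(\mathcal E)\ge\varepsilon/(1+\varepsilon)$ by Markov's inequality. Relative entropy does not increase when we record only whether $\mathcal E$ occurs. Hence
$$m\ln2.93\ge\nu(\mathcal E)\ln\frac1{\Pr[\mathcal E]}-\ln2,$$
which is the claim. $\square$

The base must depend on $\varepsilon$. Let $0<\varepsilon<1$ and $T=1$, and take $m\ge2$ unit jobs. Job $j$ has value $1-\varepsilon$ and cost $1$ on machine $j$, and value $\varepsilon$ and cost $0$ on machine $j+1$, cyclically. Only two outcomes have makespan less than $2$. One of them costs $m>(1+\varepsilon)C$, and the other has probability $\varepsilon^m$.

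### 5.2 Jobs That Use Several Resources

Let there be $M$ resources, and let each option place nonnegative demands on them that add up to at most $\Lambda>0$. Karp et al. [8] proved that a fractional solution can be rounded so that no resource gains more than $\Lambda$. Dividing the demands by $\Lambda$ in Theorem 6 shows how often this happens by chance.

**Theorem 12.** *If the fractional loads of the resources are $L_1,\dots,L_M$, then independent rounding keeps every load below $L_i+\Lambda$ with probability at least $\prod_{i=1}^M\big(2.93\sqrt{\max\{1,L_i/\Lambda\}}\big)^{-1}$.*

### 5.3 Counting Schedules

Let $\mathcal N(T)$ and $\mathcal N^{<}(T)$ be the numbers of schedules of makespan at most $T$ and less than $T$. A single concave program estimates them, with a slack of $2$ in the makespan and an error that does not depend on $n$.

**Theorem 13.** *Suppose that a $T$-feasible solution exists, and let $H^*$ be the maximum of $H$ over these solutions. Then*
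$$\mathcal N(T)\le e^{H^*}\le2.93^m\,\mathcal N^{<}(2T).$$

*Proof.* If $\mathcal N(T)>0$, the uniform distribution on the schedules it counts has $T$-feasible marginals. The first inequality then follows from subadditivity of entropy. For the second, let $x$ attain $H^*$. Theorem 6, with entries $p_{ij}/T$, gives
$$H^*-m\ln2.93\le h(x)\le\ln|G|\le\ln\mathcal N^{<}(2T).\qquad\square$$

## 6 Conclusions

Independent rounding of a $T$-feasible solution attains makespan less than $2T$ with a probability that, in the worst case, is exponentially small in the number of machines alone. With $R$ trials it guarantees a constant ratio exactly when $m=O(\log R)$.

We leave the exact constant open. We conjecture that the least probability is $m!/m^m$, which would make the van der Waerden bound and the Lenstra–Shmoys–Tardos theorem two cases of one inequality. Our proof also uses full independence. It would be interesting to know whether every $O(m)$-wise independent rounding has a schedule of makespan at most $2T$ in its support, in the spirit of the derandomization proposed in [15].
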